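# Who Gains from Two-Sided Flexibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Freund, Martin and Zhao, a platform chooses the fraction of flexible agents on each side of a large, sparse random market. Prior work asks how this choice affects the number of matches. We ask how it affects the division of their value in competitive equilibrium, when every match is worth one. If the two fractions sum to at most one, the more flexible side has the advantage, unless all of its agents are flexible. In thick markets this advantage is extreme: at baseline degree six or more, any such lead, however small, gives that side over 98% of the surplus in every equilibrium. For an even split of such a budget, we prove that there is a single critical baseline degree. Below it the sides fare equally, and above it a random side is favored, each with probability one half. The critical degree is always less than 3, and this constant is best possible. Above it, for almost all edge parameters, tilting the split by much more than $n^{-1/2}$ decides the winner, while tilting it by much less does not. The proofs rest on a limit theorem for the nodes that some maximum matching leaves unmatched.

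## 1. Introduction

Freund, Martin and Zhao (2024) model a platform as a random bipartite graph with $n$ nodes per side. Left nodes are flexible with probability $b_l$ and right nodes with probability $b_r$. A pair is compatible with probability $2\alpha/n$, $(\alpha+\alpha^f)/n$ or $2\alpha^f/n$, according to whether it contains zero, one or two flexible nodes. They ask which split of a budget $B=b_l+b_r\le 1$ produces the largest matching.

Every match uses one agent from each side, so the size of the matching does not tell us which side benefits. That depends on prices. We therefore ask: *how does the allocation of flexibility divide the surplus between the two sides?* We give each match a value of one and study the competitive equilibria of the realized graph as $n\to\infty$.

The two sides have equal sizes and equal average degrees under every allocation, so one might expect a nearly equal division. Two effects prevent it.

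- **Flexibility advantage.** For $B\le1$, the more flexible side has more dispersed degrees and more isolated agents, unless it is entirely flexible. Its remaining agents are scarce, and prices favor them.
- **Tipping.** In a thick market, competition carries a slight scarcity through most of the graph, and one side takes nearly everything. This happens even under a symmetric allocation, in which case chance selects the side.

### 1.1 Why Study the Division of Surplus?

Flexibility programs are addressed to riders or to drivers, to clients or to freelancers. A platform that must retain both groups needs to know what a program does to each. In this model the distributional effect can far exceed the effect on volume. When $2\alpha=6$, no allocation raises the limiting surplus by more than $0.02n$. Yet two arbitrarily close allocations, with the same budget and the same matching rate, can differ by more than $0.96n$ in what the left side earns.

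### 1.2 Contributions

**1. Structural insights.** We determine the favored side for every budget $B\le1$, and show that the rule can reverse for larger budgets (Theorem 2). No allocation equalizes the sides when $2\alpha\ge3$, and we give explicit winner-take-all bounds when $2\alpha\ge4$ (Theorem 3). For balanced allocations with $B\le1$, we prove that tipping has a single threshold, find its limits for weak and for strong flexibility, and show that the constant 3 is sharp (Theorem 4). For almost all edge parameters above the threshold, control passes from one side to the other on the scale $n^{-1/2}$ (Theorem 5).

**2. Technical contributions.** The matching rate is known to be the value of a variational problem. We prove that its *optimizers* describe the nodes missed by some maximum matching, including when there are several optimizers and no law of large numbers holds (Theorem 1). The argument applies to any bipartite block model with finitely many classes.

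**3. Practical implications.** In thick markets, the balanced allocation and the fully one-sided allocation $(1,0)$ are both points at which the division of surplus jumps (Section 6). The winner-take-all outcome survives sufficiently small differences in match values (Theorem 6).

**Paper outline.** Section 2 gives the model and the limit theorem. Sections 3 and 4 treat the two effects, and Section 5 the balanced allocation. Sections 6–8 contain implications, a robustness result and open questions. Complete proofs are in the appendices.

### 1.3 Related Work

**Two-sided flexibility.** Freund et al. (2024) identified cannibalization and asymmetry as the forces governing the matching rate. Ameen, Sentenac and Yu (2026), building on Karp and Sipser (1981) and Bordenave, Lelarge and Salez (2013), derived an exact variational formula for that rate and enlarged the known dominance regimes. The expression for the rate in Theorem 1 is a form of their formula, and we do not claim it as new. The objective in both papers is the number of matches.

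**Competition in matching markets.** Our equilibrium notion is that of Shapley and Shubik (1971). Kranton and Minehart (2000) and Corominas-Bosch (2004) relate payoffs to the structure of a given network, and Kakade et al. (2004) study price variation in random exchange networks. A small imbalance in *numbers* is known to have stark effects in densely connected markets (Hassidim and Romm 2014; Kanoria, Saban and Sethuraman 2014; Ashlagi, Kanoria and Leshno 2017). Without transfers, this effect disappears at low connectivity (Kanoria, Min and Qian 2020). Here the sides have equal size and the average degree is bounded.

**Bimodality in random graphs.** Two papers are closest to ours mathematically. In a study of network control, Jia et al. (2013) used simulations and a non-rigorous recursion to predict that the fraction of always-matched nodes becomes bimodal, and that unequal degree distributions select one mode. We prove this picture for the flexibility model and determine which mode is selected. Coja-Oghlan et al. (2021) proved two-point concentration for the frozen variables of a sparse random matrix over $\mathbb F_2$ above degree $e$, and asked whether it extends to bipartite matching. The case of Theorem 4 without flexibility gives such an extension. We borrow their idea of a perturbation that cannot be detected statistically. We also use the interpolation method of Guerra (2003) and Franz and Leone (2003).

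## 2. Preliminaries

### 2.1 The Random Graph

Fix $\alpha^f>\alpha\ge0$. We call $c=2\alpha$ the *baseline degree* and $\delta=\alpha^f-\alpha$ the *strength* of flexibility. The graph $G$ has sides $V_l,V_r$ of size $n$. Independently, each $v\in V_k$ has type $F_v=1$ (flexible) with probability $b_k$, and $F_v=0$ (regular) otherwise. Given the types, pairs $v\in V_l$, $w\in V_r$ are joined independently with probability $(c+\delta F_v+\delta F_w)/n$.

Let $\nu(G)$ be the size of a maximum matching. Parameters are fixed as $n\to\infty$ unless stated otherwise, and "w.h.p." means with probability tending to one.

### 2.2 Measuring the Division of Surplus

An *equilibrium* is a payoff vector $u\ge0$ with $u_v+u_w\ge1$ on every edge and $\sum_v u_v=\nu(G)$. These vectors form the core of the assignment game, and they are exactly the competitive equilibrium payoffs (Shapley and Shubik 1971). We write $u(A)=\sum_{v\in A}u_v$.

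Call $v$ *dispensable* if $\nu(G-v)=\nu(G)$. Let $D=D_l\cup D_r$ be the set of dispensable nodes, and let $\partial A$ be the set of neighbors of $A$. We use three classical facts.

**Lemma 1.** *In any finite bipartite graph the following hold, as do their mirror images.*

*(a) $v\in D(G)$ if and only if $v$ has no neighbor in $D(G-v)$.*

*(b) $(V_r\setminus D_r)\cup\partial D_r$ is a vertex cover of size $\nu(G)$.*

*(c) If $v\in V_l$, then $D_r(G)\subseteq D_r(G-v)$ and $D_l(G-v)\subseteq D_l(G)$.*

Part (a) is immediate. Part (b) is König's theorem in the form of Dulmage and Mendelsohn (1958). Part (c) is the unit-value case of Shapley's (1962) theorem that agents on the same side are substitutes and agents on opposite sides are complements.

Put $X_n=|D_l|/n$ and $Y_n=|D_r|/n$. Summing the edge constraints over a maximum matching shows that every equilibrium has $u\le1$ and vanishes on $D$. By Lemma 1(b), the best equilibrium for the left therefore pays it $n(1-X_n)$, and the best for the right pays it $n(1-Y_n)$. The left side's payoff ranges over exactly the interval

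$$\frac{\nu(G)}n-1+Y_n\ \le\ \frac{u(V_l)}n\ \le\ 1-X_n. \tag{1}$$

**Definition 1.** The *advantage* of the left side is $\Gamma_n=Y_n-X_n$.

Thus $n\Gamma_n$ is the difference between the two sides' best equilibrium payoffs. It is also the difference between their worst payoffs, and between their payoffs at the midpoint of the two extreme equilibria.

### 2.3 The Limit Theorem

Let $h(s)=s-s\log s$, with $h(0)=0$, and let $\Lambda_k(s)=\log(1-b_k+b_ke^{-\delta s})$. Define

$$\Psi(X,Y)=h(X)+h(Y)-cXY+X\Lambda_l(Y)+Y\Lambda_r(X).$$

Let $\mathcal S$ be the set of maximizers of $\Psi$ over $[0,\infty)^2$. It is a nonempty compact subset of $(0,1]^2$ (Appendix A.2).

**Theorem 1.** *For every $(b_l,b_r)\in[0,1]^2$, the distance from $(X_n,Y_n)$ to $\mathcal S$ tends to zero in probability. Moreover, $\nu(G)/n\to\mu:=2-\max\Psi$ in probability.*

**Proof sketch.** Erasing the edges at a random node barely changes the law of $G$. By Lemma 1(c), however, it moves $D_l$ and $D_r$ in fixed directions, so it can change them only slightly. This stability gives fixed-point equations for $D$ and bounds $\nu(G)$ from below in terms of $D$. Interpolation bounds $\nu(G)$ from above, and the two bounds are compatible only near $\mathcal S$. See Appendix A.

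For a given allocation, call $(c,\delta)\in(0,\infty)^2$ *generic* if $\mu$ is differentiable in $(c,\delta)$ there.

**Corollary 1.** *For each allocation, almost every $(c,\delta)$ is generic. At a generic point, $\mathcal S\subseteq\{(X,Y),(Y,X)\}$ for some $X,Y$, and $|\Gamma_n|\to\gamma$ in probability, where*

$$\gamma^2=(2-\mu-c\,\partial_c\mu-\delta\,\partial_\delta\mu)^2-4\,\partial_c\mu. \tag{2}$$

## 3. Flexibility Advantage

A new edge gives an extra option to both of its endpoints, so it is not obvious which side gains from flexibility. Within the budget range of Freund et al., the answer does not depend on the edge parameters.

**Theorem 2.** *Let $b_l>b_r$.*

*(i) If $b_l+b_r\le1$ and $(b_l,b_r)\ne(1,0)$, there is $\varepsilon>0$ such that $\Gamma_n>\varepsilon$ w.h.p.*

*(ii) If $b_r>0$ and $b_lb_r\ge e^{2\delta}(1-b_l)(1-b_r)$, there is $\varepsilon>0$ such that $\Gamma_n<-\varepsilon$ w.h.p.*

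Neither restriction in (i) can be removed. At $(1,0)$ all edge probabilities are equal, so $\Gamma_n$ has a symmetric law. If $b_l>b_r$ and $b_l+b_r>1$, then (ii) applies for all small $\delta$, and the less flexible side is favored.

**Proof sketch.** In case (i), $\Delta=\Lambda_l-\Lambda_r$ is strictly convex. This makes $\Psi$ larger at each positive point with $Y>X$ than at its mirror image. In case (ii), $\Delta$ is strictly concave on $[0,1]$. See Appendix B.1.

The same convexity links the result to flexibility asymmetry. The limiting fractions of isolated nodes on the left and on the right have ratio $\exp(\Delta(1)-\Delta'(0))$, which exceeds one in case (i). So the side with *more* isolated agents has *fewer* dispensable agents.

## 4. Tipping

For $c\ge4$, let $\beta(c)$ be the unique solution in $(1/2,1)$ of

$$\beta=1-(1+c\beta)e^{-c\beta}.$$

This function increases to 1, with $\beta(4)>0.85$ and $\beta(6)>0.98$.

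**Theorem 3.** *Let $\delta>0$ and $(b_l,b_r)\in[0,1]^2$ be arbitrary.*

*(i) If $c\ge3$, then $\mathcal S$ contains no point with $X=Y$, and w.h.p.*
$$|\Gamma_n|>\frac{\sqrt{(c-3)(c+1)}}{c}.$$

*(ii) If $c\ge4$, then w.h.p. every equilibrium pays more than $\beta(c)n$ to the side favored by $\Gamma_n$, and less than $(1-\beta(c))n$ to the other side.*

These bounds depend on neither the amount nor the strength of flexibility. Under the hypotheses of Theorem 2(i), the winner is the left side, however small its lead.

**Proof sketch.** The second-order condition at a maximizer forces $XY\le c^{-2}$. The fact that $\mu<1$ forces $X+Y>1-\sqrt{XY}$. For $c\ge3$, these two inequalities keep $X$ and $Y$ apart. See Appendix B.2.

## 5. The Balanced Allocation Across All Parameters

Under $b_l=b_r=b$, the law of the market is symmetric. The next theorem says when a typical realization treats the sides equally.

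**Theorem 4.** *For every $b\in[0,1/2]$ and $\delta>0$, there is $c_\star(b,\delta)\in[0,3)$ such that the following hold under the allocation $(b,b)$.*

*(i) If $c<c_\star$, then $\Gamma_n\to0$ in probability.*

*(ii) If $c>c_\star$, then for some $\varepsilon>0$ both $\mathbb P[\Gamma_n>\varepsilon]$ and $\mathbb P[\Gamma_n<-\varepsilon]$ tend to $1/2$.*

*(iii) We have $c_\star(0,\delta)=e$. For $b=0$ and $c>e$, the limit law of $X_n$ is uniform on two points.*

*(iv) As $\delta\to0$, $c_\star(b,\delta)\to e$. As $\delta\to\infty$,*
$$c_\star(b,\delta)\to\begin{cases}e/(1-b),& b\le1-e/3,\\[2pt] \zeta(\zeta+2),& b\ge1-e/3,\end{cases}$$
*where $\zeta\in[0,1]$ solves $(1-b)(2+\zeta)=e^\zeta$.*

At $b=1-e/3$ the last limit equals 3. Hence $\sup c_\star=3$, and the constant 3 in Theorem 3(i) is sharp.

**Proof sketch.** Raising $c$ lowers the product $XY$ at a maximizer. We show that the normalized gain from leaving the diagonal along a hyperbola $XY=T^2$ increases as $T$ falls. Once symmetry breaks, it therefore stays broken. See Appendix B.3.

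Above the threshold, exact balance gives a coin toss, while any fixed small tilt gives a certain winner. The transition occurs on the scale $n^{-1/2}$.

**Theorem 5.** *Let $0<b\le1/2$ and $c>c_\star(b,\delta)$. Suppose $(c,\delta)$ is generic for $(b,b)$, and let $\gamma>0$ be given by (2). Use the allocation $(b+t_n,b-t_n)$, where $0\le t_n\to0$.*

*(i) If $t_n\sqrt n\to0$, then the limit law of $\Gamma_n$ is uniform on $\{-\gamma,\gamma\}$.*

*(ii) If $t_n\sqrt n\to\infty$, then $\Gamma_n\to\gamma$ in probability.*

**Proof sketch.** Near balance, the marginal values of the four classes of agents lie on a single line segment. To first order, a tilt is therefore equivalent to adding of order $nt_n$ agents on the right. This decides the outcome once it exceeds the $O(\sqrt n)$ fluctuations of the matching size. See Appendix B.4.

## 6. Managerial Implications

**Natural designs can be fragile.** Let $c\ge4$. For small fixed $t>0$ and $0<b\le1/2$, the allocations $(b+t,b-t)$ and $(b-t,b+t)$ have the same matching rate and opposite winners. The allocation $(1,0)$, which yields more matches than $(1/2,1/2)$ (Ameen et al. 2026), is just as delicate. The left side wins w.h.p. at $(1-t,0)$, wins half of the time at $(1,0)$, and loses w.h.p. at $(1,t)$.

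**Even-handed flexibility has a non-monotone effect.** Let $e<c<3$ and let $\delta$ be large. By Theorem 4, a balanced market tips at budget $0$, treats the sides equally at budget $2-2e/3$, and tips again at budget $1$.

**Match counts reveal the size of the advantage.** Formula (2) involves only the matching rate and its sensitivities to the two edge parameters. At generic parameters, the limiting size of the advantage can thus be recovered without observing prices.

## 7. Robustness to Unequal Match Values

Suppose edge $vw$ is worth $a_{vw}\in[1-\varepsilon,1]$. An equilibrium is now a vector $u\ge0$ with $u_v+u_w\ge a_{vw}$ on every edge, whose total equals the maximum weight of a matching.

**Theorem 6.** *Assume the hypotheses of Theorem 2(i), and let $c\ge4$. There is $\varepsilon>0$, depending on $(c,\delta,b_l,b_r)$, such that w.h.p. the following holds. For all values in $[1-\varepsilon,1]$ and all corresponding equilibria, $u(V_l)>\beta(c)n$ and $u(V_r)<(1-\beta(c))n$.*

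The values may be chosen adversarially after the graph is drawn. The proof, in Appendix B.5, bounds the right side's payoff by the surplus lost when a small random fraction of that side leaves.

## 8. Conclusion

In this model, an allocation of flexibility is also an allocation of market power. In thick markets its effect on the division of surplus is discontinuous, and much larger than its effect on the total. Three questions remain open.

- What is the limiting probability that the left side wins when $t_n\sqrt n$ tends to a positive constant?
- How much dispersion in match values is needed to undo tipping?
- Which allocation arises if the two sides choose their own flexibility in anticipation of prices?

## Appendix A. Proofs of the Results in Section 2

### A.1 A Limit Theorem for Block Models

Let $\mathcal L$ and $\mathcal R$ be finite sets of left and right classes. Let $K$ be a symmetric nonnegative matrix with $K_{ij}=0$ when $i,j$ are on the same side. The graph $G=G_n(N)$ has $N_i$ nodes of class $i$ and independent edges with probabilities $K_{ij}/n$. Assume that $N/n\to m$, where both sides have positive total mass.

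Let $\hat x_i$ be the fraction of class $i$ that is dispensable (zero if the class is empty). Let $\iota(G)=|V|-\nu(G)$, which by König's theorem is the size of a largest independent set. For $x\ge0$, define

$$\lambda_i(x)=\sum_jK_{ij}m_jx_j,\qquad Z(x)=\sum_{i\in\mathcal L}m_ix_i\lambda_i(x)=\sum_{j\in\mathcal R}m_jx_j\lambda_j(x),$$

$$\Phi_m(x)=\sum_im_ih(x_i)-Z(x).$$

Coordinates of mass zero do not affect these functions, and we ignore them. Since $h'(0+)=\infty$ and $h(s)\to-\infty$ as $s\to\infty$, maximizers of $\Phi_m$ exist and are positive. They therefore satisfy

$$x_i=e^{-\lambda_i(x)}. \tag{3}$$

Because $h(e^{-\lambda})=(1+\lambda)e^{-\lambda}$, every solution of (3) has

$$\Phi_m(x)=\sum_im_ix_i+Z(x)=\sum_{j\in\mathcal R}m_jx_j+\sum_{i\in\mathcal L}m_i(1+\lambda_i(x))e^{-\lambda_i(x)}. \tag{4}$$

**Proposition 1.** *Both $\iota(G)/n$ and $\Phi_m(\hat x)$ converge in probability to $\max\Phi_m$. Also $\operatorname{Var}\iota(G)=O(n)$.*

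*Proof.* The neighborhoods of the left nodes are independent, and changing one of them changes $\iota$ by at most one. The Efron–Stein inequality gives the variance bound.

**Step 1: Stability.** We show that

$$\sum_{v\in V}\mathbb E\,|D(G)\,\triangle\,D(G-v)|=O(n^{3/2}). \tag{5}$$

Let $\Theta=|D_r|-|D_l|$. For $v\in V_l$, let $G^v$ be $G$ with the edges at $v$ erased. By Lemma 1(c),

$$|D(G)\,\triangle\,D(G-v)|=\Theta(G-v)-\Theta(G)=\Theta(G^v)-\Theta(G)+1.$$

If $v$ is uniform on $V_l$, the law of $G^v$ has density

$$\rho=\frac1{|V_l|}\sum_{w\in V_l}\frac{\mathbf 1\{w\text{ is isolated}\}}{\mathbb P[w\text{ is isolated}]}$$

with respect to the law of $G$. The summands are independent, uniformly bounded and of mean one, so $\mathbb E|\rho-1|=O(n^{-1/2})$. Hence

$$\mathbb E\Theta(G^v)-\mathbb E\Theta(G)=\mathbb E[(\rho-1)\Theta(G)]=O(\sqrt n).$$

The right side is treated in the same way, which proves (5).

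**Step 2: Approximate fixed point.** Fix a node $v$ of a class $i$ with $m_i>0$, and let $\hat x'=\hat x(G-v)$. By (5) and exchangeability within the class, $\hat x-\hat x'\to0$ in probability. Given $G-v$, the number of neighbors of $v$ in $D(G-v)$ is Poisson with mean $\lambda_i(\hat x')$, up to a uniform $o(1)$ error in total variation.

Put $\varphi(x)=x_i-e^{-\lambda_i(x)}$. Exchangeability and Lemma 1(a) give

$$\begin{aligned}\mathbb E[\hat x_i\varphi(\hat x)]&=\mathbb E[\mathbf 1\{v\in D(G)\}\varphi(\hat x')]+o(1)\\&=\mathbb E[e^{-\lambda_i(\hat x')}\varphi(\hat x')]+o(1)=\mathbb E[e^{-\lambda_i(\hat x)}\varphi(\hat x)]+o(1).\end{aligned}$$

Thus $\mathbb E\varphi(\hat x)^2\to0$. Since $h$ is uniformly continuous on $[0,1]$, identity (4) holds at $\hat x$ up to an error that vanishes in $L^1$.

**Step 3: Upper bound on $\iota$.** By Lemma 1(b), $\iota(G)=|D_r|+|V_l\setminus\partial D_r|$. Fix $v\in V_l$ as in Step 2. Suppose $v$ has distinct neighbors $w\in D(G-v)$ and $w'\in D(G-v-w)$. Using the edge $vw$,

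$$\nu(G-w')\ge\nu(G-v-w-w')+1=\nu(G-v)+1\ge\nu(G).$$

So $w'\in D(G)$, and $v\in\partial D_r$. Consequently, if $v\notin\partial D_r$, then one of two events occurs:

- $v$ has at most one neighbor in $D(G-v)$; or
- $v$ has distinct neighbors $w,w'$ with $w'\in D(G-v)\setminus D(G-v-w)$.

The edges at $v$ are independent of $G-v$. By (5) applied to $G-v$, the second event has probability $O(n^{-2}\cdot n^{3/2})=o(1)$. The first has probability $\mathbb E[(1+\lambda_i(\hat x))e^{-\lambda_i(\hat x)}]+o(1)$. Summing over $v$ and using (4),

$$\mathbb E\iota(G)/n\le\mathbb E\Phi_m(\hat x)+o(1). \tag{6}$$

**Step 4: Lower bound on $\iota$.** We use the tangent inequality

$$h(s)\le e^{-\lambda}+s\lambda\qquad(s,\lambda\ge0). \tag{7}$$

Fix $x\ge0$. For $t\in[0,1]$, let $G_t$ have the same right nodes as $G$, and a Poisson$(tnm_i)$ number of left nodes of each class $i$, joined to them as before. In addition, give each right node of class $j$ a Poisson$((1-t)\lambda_j(x))$ number of new neighbors of degree one.

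Let $\hat y$ list the dispensable fractions of the right classes in $G_t$. By Lemma 1(a), a new left node increases $\nu$ exactly when it has a dispensable neighbor. Differentiating in the Poisson means gives, uniformly in $t$,

$$\begin{aligned}\frac1n\frac{d}{dt}\mathbb E\nu(G_t)&=\mathbb E\Big[\sum_{i\in\mathcal L}m_i(1-e^{-\lambda_i(\hat y)})-\sum_{j\in\mathcal R}m_j\hat y_j\lambda_j(x)\Big]+o(1)\\&=\mathbb E\sum_{i\in\mathcal L}m_i\big(1-e^{-\lambda_i(\hat y)}-x_i\lambda_i(\hat y)\big)+o(1)\\&\le\sum_{i\in\mathcal L}m_i(1-h(x_i))+o(1).\end{aligned}$$

The graph $G_0$ is a disjoint union of stars, so by (7),

$$\frac{\mathbb E\nu(G_0)}n\to\sum_{j\in\mathcal R}m_j(1-e^{-\lambda_j(x)})\le\sum_{j\in\mathcal R}m_j(1-h(x_j))+Z(x).$$

Finally, $G_1$ and $G$ can be coupled to differ in $o(n)$ nodes in expectation. Hence $\mathbb E\iota(G)/n\ge\Phi_m(x)-o(1)$.

Take $x$ to be a maximizer and compare with (6). We obtain $\mathbb E\iota(G)/n\to\max\Phi_m$. Moreover, the nonnegative variable $\max\Phi_m-\Phi_m(\hat x)$ has mean tending to zero. ∎

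The proposition holds for every deterministic sequence with $N/n\to m$. By conditioning, its convergence statements also hold when $N$ is random and $N/n\to m$ in probability.

### A.2 Proofs of Theorem 1 and Corollary 1

Take the classes $(l0,l1,r0,r1)$, where the digit is the type $F$, and let $m=(1-b_l,b_l,1-b_r,b_r)$. For $x\ge0$, put

$$X=\sum_{i\in\mathcal L}m_ix_i,\quad Y=\sum_{j\in\mathcal R}m_jx_j,\quad X_1=b_lx_{l1},\quad Y_1=b_rx_{r1}.$$

Then $Z=cXY+\delta(X_1Y+XY_1)$. The log-sum inequality gives

$$\sum_{i\in\mathcal L}m_ih(x_i)-\delta X_1Y=X-\sum_{i\in\mathcal L}m_ix_i\log\frac{x_i}{e^{-\delta F_iY}}\le h(X)+X\Lambda_l(Y),$$

with equality exactly when

$$x_i=Xe^{-\delta F_iY-\Lambda_l(Y)}\qquad(i\in\mathcal L). \tag{8}$$

The same holds on the right. So $\Psi(X,Y)$ is the maximum of $\Phi_m$ over vectors with totals $(X,Y)$, and the maximizers of the two functions are in bijection. By (3), $\mathcal S\subset(0,1]^2$. The totals of $\hat x$ differ from $(X_n,Y_n)$ by a term that vanishes in probability. Proposition 1 and compactness now give Theorem 1. ∎

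For the corollary, note that $\Phi_m$ is affine in $(c,\delta)$. So $\mu$ is concave in $(c,\delta)$, and hence differentiable almost everywhere. At a point of differentiability, every maximizer satisfies $XY=\partial_c\mu$ and $X_1Y+XY_1=\partial_\delta\mu$. Then $Z=c\,\partial_c\mu+\delta\,\partial_\delta\mu$, and (4) gives $X+Y=2-\mu-Z$. The sum and product determine the unordered pair $\{X,Y\}$, and $(Y-X)^2=(X+Y)^2-4XY$ is (2). ∎

## Appendix B. Proofs of the Results in Sections 3–7

Let $p_k(s)=b_ke^{-\delta s}/(1-b_k+b_ke^{-\delta s})$. Then

$$\Lambda_k'=-\delta p_k,\qquad\Lambda_k''=\delta^2p_k(1-p_k),\qquad p_k''=\delta^2p_k(1-p_k)(1-2p_k).$$

We repeatedly use one consequence of Theorem 1 and compactness: a strict inequality between continuous functions that holds throughout $\mathcal S$ holds w.h.p. at $(X_n,Y_n)$, with a fixed margin.

### B.1 Proof of Theorem 2

The function $\Delta=\Lambda_l-\Lambda_r$ satisfies $\Delta(0)=0$ and

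$$\Delta''=\delta^2(p_l-p_r)(1-p_l-p_r).$$

Since $b_l>b_r$, we have $p_l>p_r$.

In case (i), $0<b_l<1$, so $p_l(s)+p_r(s)<b_l+b_r\le1$ for $s>0$. Thus $\Delta$ is strictly convex and $\Delta(s)/s$ is strictly increasing. For $X,Y>0$,

$$\Psi(X,Y)-\Psi(Y,X)=XY\Big(\frac{\Delta(Y)}Y-\frac{\Delta(X)}X\Big),$$

so no maximizer has $X>Y$. On the diagonal, $(\partial_Y-\partial_X)\Psi=X\Delta'(X)-\Delta(X)>0$, so no maximizer has $X=Y$. Hence $Y>X$ throughout $\mathcal S$.

In case (ii), for $0\le s<1$ we have $b_lb_re^{-2\delta s}>(1-b_l)(1-b_r)$. This says that $p_lp_r>(1-p_l)(1-p_r)$, that is, $p_l+p_r>1$. So $\Delta$ is strictly concave on $[0,1]$. As $\mathcal S\subset(0,1]^2$, the same argument gives $X>Y$ throughout $\mathcal S$. ∎

### B.2 Proof of Theorem 3

**Lemma 2.** *Let $(X,Y)\in\mathcal S$ and $T=\sqrt{XY}$, and evaluate $Z$ at the corresponding maximizer of $\Phi_m$. Then*

*(a) $X+Y+Z=\max\Psi>1$;*

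*(b) $cT\le1$ and $Z\le T$;*

*(c) $X+Z\le(1+cY)e^{-cY}$.*

*Proof.* The equality in (a) is (4). The inequality holds because $\Psi(s,1)=1-s\log s+O(s)>1$ for small $s>0$.

For (b), let $\ell=-\Psi_{XY}=c+\delta p_l(Y)+\delta p_r(X)\ge c$. By (8), $X_1=Xp_l(Y)$ and $Y_1=Yp_r(X)$, so $Z=\ell T^2$. The Hessian of $\Psi$ at a maximizer is negative semidefinite, and $\Lambda_k''\ge0$. Hence $-1/X\le\Psi_{XX}\le0$ and $-1/Y\le\Psi_{YY}\le0$. Therefore $\ell^2\le\Psi_{XX}\Psi_{YY}\le T^{-2}$, which gives (b).

For (c), we have $X+Z=\sum_{i\in\mathcal L}m_i(1+\lambda_i)e^{-\lambda_i}$. Each $\lambda_i$ is at least $cY$, and $(1+\lambda)e^{-\lambda}$ is decreasing. ∎

Let $c\ge3$. By Lemma 2, $X+Y>1-T>0$ and $T\le1/c$. So

$$(Y-X)^2>(1-T)^2-4T^2\ge1-\frac2c-\frac3{c^2}=\frac{(c-3)(c+1)}{c^2}. \tag{9}$$

This proves (i).

Let $c\ge4$ and $Q(y)=1-(1+cy)e^{-cy}$. The function $Q(y)-y$ is strictly concave on $[1/2,1]$. It is at least $1/2-3e^{-2}>0$ at $1/2$, and negative at $1$. So it has a unique zero $\beta$ in this interval and is negative exactly beyond it. Since $Q(y)$ increases to 1 with $c$, so does $\beta$. The numerical bounds in Section 4 follow from $4.4e^{-3.4}<0.15$ and $6.88e^{-5.88}<0.02$.

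Take $(X,Y)\in\mathcal S$ with $Y>X$; the other case is symmetric. By (9), $Y>\sqrt5/4>1/2$. Parts (a) and (c) of Lemma 2 give $Y>1-X-Z\ge Q(Y)$, so $Y>\beta$. Since $Q$ is strictly increasing,

$$1-Y<1-\beta,\qquad\mu-1+Y=1-X-Z\ge Q(Y)>\beta. \tag{10}$$

By Section 2.2, these two expressions are the right side's best payoff and the left side's worst payoff, divided by $n$, in the limit. This proves (ii). ∎

### B.3 Proof of Theorem 4

Write $\Lambda$ and $p$ for the common functions of the two sides, and $\mathcal S_c$ for the set of maximizers at baseline degree $c$.

**Step 1: A single threshold.** For $T>0$ and $\theta\ne0$, define

$$R(T,\theta)=\frac{\Psi(Te^{-\theta},Te^\theta)-\Psi(T,T)}T.$$

Explicitly,

$$R=2(1-\log T)(\cosh\theta-1)-2\theta\sinh\theta+e^{-\theta}\Lambda(Te^\theta)+e^\theta\Lambda(Te^{-\theta})-2\Lambda(T),$$

which does not depend on $c$. Because $p\le b\le1/2$, the function $\Lambda'$ is concave. Bounding it by its tangent at $T$ gives

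$$\begin{aligned}\partial_TR&=-\frac{2(\cosh\theta-1)}T+\Lambda'(Te^\theta)+\Lambda'(Te^{-\theta})-2\Lambda'(T)\\&\le\frac{2(\cosh\theta-1)}T\big(T^2\Lambda''(T)-1\big)<0.\end{aligned}$$

The last inequality uses $p(T)\le e^{-\delta T}$, which gives $T^2\Lambda''(T)\le(\delta T)^2e^{-\delta T}\le4/e^2$.

Suppose that $c<c'$, that $(Te^{-\theta},Te^\theta)\in\mathcal S_c$ with $\theta\ne0$, and that $(T',T')\in\mathcal S_{c'}$. Adding the two optimality inequalities gives $T'\le T$. Optimality also gives $R(T,\theta)\ge0\ge R(T',\theta)$, so $T'\ge T$. Thus $T=T'$ and $R(T,\theta)=0$, and $(T,T)$ lies in both $\mathcal S_c$ and $\mathcal S_{c'}$. This is impossible, since the two values of $\partial_X\Psi$ there differ by $(c'-c)T$.

Let $c_\star$ be the infimum of those $c\ge0$ for which $\mathcal S_c$ contains an off-diagonal point. All maximizers are diagonal for $c<c_\star$, and by the preceding paragraph none is diagonal for $c>c_\star$. Theorem 1 and the symmetry of the law of $\Gamma_n$ give (i) and (ii).

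The set of $c$ admitting a diagonal maximizer is closed and contains $[0,c_\star)$. By (9), it excludes 3. Hence $c_\star<3$.

**Step 2: No flexibility.** Let $\Psi^0_c=h(X)+h(Y)-cXY$. Its critical points solve $X=e^{-cY}$ and $Y=e^{-cX}$. Exactly one is diagonal, namely $X=Y=e^{-\zeta}$ with $\zeta e^\zeta=c$. Its value is $(2+\zeta)e^{-\zeta}$. Its Hessian is negative definite if $\zeta<1$ and indefinite if $\zeta>1$.

Critical points correspond to fixed points of $X\mapsto\exp(-ce^{-cX})$. This map has derivative $cse^{-s}\le c/e$, where $s=ce^{-cX}$. For $c<e$, the diagonal point is therefore the only critical point. For $c>e$, the derivative equals one at most twice, so there are at most three critical points. The diagonal one is not a maximizer, so $\mathcal S_c$ is a mirror pair. This proves (iii).

**Step 3: Weak and strong flexibility.** Put $a=1$ if $\delta\to0$, and $a=1-b$ if $\delta\to\infty$. Fix $c$. On compact subsets of $(0,\infty)^2$, $\Psi$ converges in $C^2$ to

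$$\bar\Psi(X,Y)=\Psi^0_c(X,Y)+(X+Y)\log a=a\,\Psi^0_{ac}(X/a,Y/a).$$

Let $\zeta e^\zeta=ac$. The diagonal critical point of $\bar\Psi$ has value $J=a(2+\zeta)e^{-\zeta}$.

Suppose that $c<c_\star$ along a sequence of values of $\delta$. Then $\Psi$ has maximizers $(T,T)$, and Lemma 2 gives $1<2T+Z\le3T$. A limit point of these maximizers is a diagonal critical point of $\bar\Psi$, with negative semidefinite Hessian and value at least one. Hence $\zeta\le1$ and $J\ge1$.

Conversely, suppose that $\zeta<1$ and $J>1$. We have $\Psi\le1+h(\min(X,Y))$ and $\liminf\max\Psi\ge J>1$. So the maximizers eventually stay in a compact subset of $(0,1]^2$. They converge to the unique maximizer of $\bar\Psi$, on a fixed neighborhood of which $\Psi$ is eventually strictly concave. Then $\mathcal S_c$ is a single point, which is diagonal by symmetry. Hence eventually $c\le c_\star$.

As $\zeta$ runs from 0 to 1, $J$ decreases strictly from $2a\ge1$ to $3a/e$. So $c_\star$ converges to the largest $c$ with $\zeta\le1$ and $J\ge1$. If $a\ge e/3$, this is $e/a$. Otherwise it is determined by $a(2+\zeta)=e^\zeta$, and equals $\zeta e^\zeta/a=\zeta(2+\zeta)$. This proves (iv). ∎

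### B.4 Proof of Theorem 5

By Corollary 1 and Theorem 4, the set $\mathcal S$ for $(b,b)$ is a mirror pair. The laws of the types under $(b,b)$ and $(b+t_n,b-t_n)$ are at total variation distance $O(t_n\sqrt n)$. This proves (i).

For (ii), let $m=(1-b,b,1-b,b)$ and $\omega=nt_n$, so that $\sqrt n\ll\omega\ll n$. The function $\Phi_m$ has two maximizers: $x^+$, with totals $(X,Y)$ satisfying $Y-X=\gamma$, and its mirror image $x^-$. Put $\bar x=(x^++x^-)/2$ and $d=(x^+-x^-)/2$.

**Claim.** *If $(N-nm)/\omega\to k\in\mathbb R^4$ and $\langle k,d\rangle>0$, then $\hat x(G_n(N))\to x^+$ in probability.*

*Proof.* By Proposition 1, $\hat x$ approaches $\{x^+,x^-\}$ whenever $N/n\to m$. Call a graph *negative* if its $\hat x$ is strictly closer to $x^-$. Suppose that, along a subsequence, $G_n(N)$ is negative with probability bounded away from zero. For $q\in\mathbb R^4$, define

$$f_n(q)=\frac{\mathbb E\iota(G_n(\lfloor nm+\omega q\rfloor))-\mathbb E\iota(G_n(\lfloor nm\rfloor))}{\omega}.$$

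We have $|f_n(q)-f_n(q')|\le\|q-q'\|_1+4/\omega$. Along a further subsequence, $f_n$ therefore converges locally uniformly to a Lipschitz function $f$.

*The form of $f$.* By Lemma 1(a), adding a node of class $i$ raises $\mathbb E\iota$ by $\mathbb Ee^{-\lambda_i(\hat x)}+o(1)$. Both $x^+$ and $x^-$ solve (3). So the vector of difference quotients $\omega[f_n(q+e_i/\omega)-f_n(q)]$ is within $o(1)$ of the segment $\bar x+[-1,1]d$. This is uniform for bounded $q$, because Proposition 1 applies to every sequence of class sizes.

These quotients converge to $\nabla f$ in the sense of distributions, so $\nabla f$ lies in the segment almost everywhere. Hence

$$f(q)=\langle q,\bar x\rangle+g(\langle q,d\rangle)$$

for a 1-Lipschitz function $g$ with $g(0)=0$. Exchanging the sides shows that $g$ is even.

*A deletion inequality.* Let $m^r=(0,0,1-b,b)$ and $\tau>0$. From each right class $j$ of $G_n(N)$, delete $\lfloor\tau\omega m_j\rfloor$ uniformly chosen nodes. By Lemma 1(b), some largest independent set has right part $D_r$. If the graph is negative, then $|D_r|/n$ is close to $X$, and this set loses $(\tau X+o(1))\omega$ nodes, except on an event of vanishing probability.

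So with probability bounded away from zero, $\iota$ falls by at most $(\tau X+o(1))\omega$. Before and after the deletion, $\iota$ has variance $O(n)=o(\omega^2)$. The bound therefore passes to expectations:

$$f(k-\tau m^r)\ge f(k)-\tau X.$$

Since $\langle m^r,\bar x\rangle=(X+Y)/2$ and $\langle m^r,d\rangle=\gamma/2$, this says that

$$g(r-\tau\gamma/2)\ge g(r)+\tau\gamma/2\qquad\text{for all }\tau>0, \tag{11}$$

where $r=\langle k,d\rangle$.

The same argument applies to $G_n(\lfloor nm\rfloor)$, which by symmetry is negative with probability tending to $1/2$. So (11) also holds for $r=0$. As $g$ is even and 1-Lipschitz, this forces $g(s)=|s|$ for all $s$. But then (11) fails for $r=\langle k,d\rangle>0$ and small $\tau$. This contradiction proves the claim. ∎

Under $(b+t_n,b-t_n)$, the class sizes satisfy $(N-nm)/\omega\to k=(-1,1,1,-1)$ in probability. It remains to check that $\langle k,d\rangle>0$. Let

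$$\psi(s)=\frac{1-e^{-\delta s}}{1-b+be^{-\delta s}}=\frac{b-p(s)}{b(1-b)}.$$

This function vanishes at zero, and it is strictly concave because $0<p(s)<1/2$ for $s>0$. Since $\langle k,\bar x\rangle=0$ and $X<Y$, formula (8) gives

$$\langle k,d\rangle=(x^+_{r0}-x^+_{r1})-(x^+_{l0}-x^+_{l1})=Y\psi(X)-X\psi(Y)>0.$$

Conditioning on $N$ and applying the claim yields $\Gamma_n\to\gamma$ in probability. ∎

### B.5 Proof of Theorem 6

Let $G^\tau$ be obtained from $G$ by deleting each right node independently with probability $\tau\in(0,1)$. By Proposition 1 and the log-sum calculation of Appendix A.2, $\mathbb E[\nu(G^\tau)\mid G]/n$ converges in $L^1$ to

$$\mu_\tau=2-\tau-\max_{X,Y\ge0}\{\Psi(X,Y)+Y\log(1-\tau)\}.$$

If $(X_\tau,Y_\tau)$ attains this maximum, then

$$\mu-\mu_\tau\le\tau+Y_\tau\log(1-\tau)\le\tau(1-Y_\tau).$$

As $\tau\to0$, all limit points of $(X_\tau,Y_\tau)$ lie in $\mathcal S$. By Appendix B.1, every point of $\mathcal S$ has $Y>X$, and so satisfies (10). We can therefore fix $\tau$ such that $1-Y_\tau<1-\beta$ and $\mu-1+Y_\tau>\beta$.

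Let $u$ be any equilibrium, for any values in $[1-\varepsilon,1]$. Then $(1-\varepsilon)\nu(G)\le u(V)\le\nu(G)$. Sum the edge constraints over a maximum matching of $G^\tau$ and average over the deletions. This gives

$$(1-\varepsilon)\,\mathbb E[\nu(G^\tau)\mid G]\le u(V)-\tau u(V_r)\le\nu(G)-\tau u(V_r).$$

It follows that

$$\frac{u(V_r)}n\le1-Y_\tau+\frac\varepsilon\tau+\xi_n,\qquad\frac{u(V_l)}n\ge\mu-1+Y_\tau-\varepsilon-\frac\varepsilon\tau-\xi_n,$$

where $\xi_n$ depends only on $G$ and tends to zero in probability. Choosing $\varepsilon$ small enough completes the proof. ∎
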